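# The Optimal Linear Rate of Adaptive Gradient Methods under PL Inequality: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive gradient methods are meant to discover a good preconditioner while they optimize. We determine how far this is possible under the Polyak-Łojasiewicz (PL) inequality. Suppose that an objective has PL condition number $\kappa$ in the norm of an unknown matrix with condition number at most $\chi$. Gradient descent reaches relative accuracy $\varepsilon$ in $O(\kappa\chi\log(1/\varepsilon))$ steps. We prove that the optimal complexity of deterministic methods is $\Theta(\kappa\sqrt\chi\log(1/\varepsilon))$, up to an additive term polynomial in the dimension and in $\log\chi$. The lower bound requires only polylogarithmic $\kappa$ and dimension, and it covers full-batch AdaGrad, Adam and quasi-Newton methods. In dimension about $\chi$, it holds even for diagonal preconditioners. The factor $\sqrt\chi$ disappears if the objective is convex or if the method is randomized. In particular, deterministic and randomized methods are separated superpolynomially on smooth unconstrained problems.

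## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is smooth and satisfies the PL inequality, but need not be convex. Gradient descent converges linearly on this class [12].

AdaGrad [6], Adam [13] and their full-matrix relatives rescale the search direction by a matrix computed from the observed gradients. Chakrabarti and Baranwal [5] studied linear convergence of AdaGrad and Adam under the PL inequality, motivated by the observation that these methods often outperform gradient descent. Their results assert the existence of a contraction factor, and so do not show whether adaptivity improves the rate. We ask for the best linear rate that any adaptive method can guarantee.

Adaptivity should help when the objective is well conditioned in coordinates that the method does not know. The following assumptions express this. We write $\|x\|_H=\sqrt{x^\top Hx}$.

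**Assumption 1.** $f$ attains a finite minimum $f_*$.

**Assumption 2.** $f$ is differentiable, and there is a symmetric matrix $H$ with $I\preceq H\preceq\chi I$ such that $\|\nabla f(x)-\nabla f(y)\|_{H^{-1}}\le\|x-y\|_H$ for all $x,y$.

**Assumption 3.** For the same $H$ and all $x$, $\ \|\nabla f(x)\|_{H^{-1}}^2\ge\tau(x):=\frac2\kappa(f(x)-f_*)$.

Let $\mathcal F_d(\kappa,\chi)$ be the class of these functions. Assumptions 1 and 2 imply
$$\|\nabla f(x)\|_{H^{-1}}^2\le2(f(x)-f_*).\tag{1}$$

A method knows $d,\kappa,\chi$ and $f_*$, but not $H$. A query at any point returns the value and the gradient there. The first query is $0$, and the output counts as a query. An *$\varepsilon$-solution* is a point with $f(x)-f_*\le\varepsilon(f(0)-f_*)$. Gradient descent finds one in $O(\kappa\chi\log(1/\varepsilon))$ queries. With the preconditioner $H^{-1}$, it would need only $O(\kappa\log(1/\varepsilon))$.

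We first recall what is known for particular methods. Xie, Wu and Ward [18] proved linear convergence of AdaGrad-Norm. After [5], linear rates for Adam were obtained under non-uniform smoothness [17] and under a proximal PL inequality [20]. These works do not compare with an unknown preconditioner.

Such comparisons are available for convex objectives. Kunstner, Portella, Schmidt and Harvey [14] match the best diagonal preconditioner up to a factor $\sqrt{2d}$. Gao, Chu, Ye and Udell [7] match it asymptotically by online learning. Both use the convexity of $P\mapsto f(x-P\nabla f(x))$, which fails in our setting. For non-convex problems, Hu and Simchi-Levi [10] obtain stationarity guarantees by learning a preconditioner through regret minimization.

On the side of lower bounds, Yue, Fang and Lin [19] proved $\Omega(\kappa\log(1/\varepsilon))$ for a known geometry in high dimension. Gradient descent was recently shown to be optimal for finding stationary points even in fixed dimension [21, 22]. The closest precedent for our separation is due to Jordan, Kornowski, Lin, Shamir and Zampetakis [11], who showed that randomization is necessary for dimension-free rates in *nonsmooth* non-convex optimization.

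Our two algorithms take from [14] the idea of running a cutting-plane method over preconditioners, with new cuts that are valid without convexity. Our lower bound is a resisting-oracle argument [15] that uses gates in the spirit of [4]. The method is shown a hard function with condition number about $\kappa\sqrt\chi$. Only afterwards do we choose $H$, so that the queries lie far apart in its norm. This leaves room to extend the answers to a global PL function with condition number $\kappa$.

Our contributions are the following.

- **A deterministic method.** It needs $O(\kappa\sqrt\chi\log(1/\varepsilon)+d^4\log^2(2d\chi))$ queries (Theorem 1).
- **A matching lower bound.** Every deterministic method needs $\Omega(\kappa\sqrt\chi\log(1/\varepsilon))$ queries, already in polylogarithmic dimension (Theorem 2). This is our main result.
- **A separation.** A randomized method needs only $O(\kappa\log(1/\varepsilon))+\mathrm{poly}(d,\log\chi,\log\kappa)$ queries in expectation (Theorem 3).

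The results concern exact gradients. The algorithms take polynomial time per query, but they are not intended for practice, and the polynomial in Theorem 3 has a large degree. The lower bound assumes a fixed starting point and $\kappa\ge C\log^6\chi$. Unlike [5], we do not require $f$ to be twice differentiable.

Throughout, $c,C>0$ are absolute constants that may change from line to line. A function is *$L$-smooth* if its gradient is $L$-Lipschitz in the Euclidean norm. We use the standard guarantee of the ellipsoid method [9]. Suppose that it starts from a ball of radius $R$ in $\mathbb R^D$, and that every cut retains a fixed ball of radius $r$ inside it. Then there are at most $4D^2\ln(R/r)$ cuts.

## 2 Linear convergence of a deterministic adaptive method

**Theorem 1.** *There is a deterministic method that finds an $\varepsilon$-solution of every $f\in\mathcal F_d(\kappa,\chi)$ with at most*
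$$10\,\kappa\sqrt\chi\,\ln(1/\varepsilon)+Cd^4\log^2(2d\chi)$$
*queries.*

*Proof.* We run the ellipsoid method on symmetric matrices, with target set
$$\mathcal K=\{P:\ H^{-1}\preceq P\preceq2H^{-1}\}.$$
In the Frobenius norm, $\mathcal K$ lies in the ball of radius $2\sqrt d$ about $0$ and contains a ball of radius $1/(2\chi)$.

Let $x$ be the current point and $P$ the current center. Put
$$g=\nabla f(x),\qquad q=g^\top Pg,\qquad\eta=\frac1{10\sqrt\chi},\qquad s=-\eta Pg.$$

**Case I:** one of the conditions $0\prec P\preceq2I$ and $q\ge\tau(x)$ fails. All members of $\mathcal K$ satisfy both conditions. Hence $g$ or an eigenvector of $P$ gives a cut, without any query.

**Case II:** both conditions hold, and $f(x+s)\le f(x)-\eta q/2$. We move to $x+s$. The gap $f(x)-f_*$ is multiplied by at most $1-\eta/\kappa$.

**Case III:** both conditions hold, and $f(x+s)>f(x)-\eta q/2$. Let $\phi(t)=f(x+ts)-f(x)+t\eta q/2$. Its derivative is Lipschitz with constant
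$$\|s\|_H^2\le2\chi\eta^2q=q/50.$$
Since $\phi(0)=0<\phi(1)$, bisection finds $0\le a<b\le1$ with $\phi(a)\le0<\phi(b)$ and $b-a\le\eta$. This takes $O(\log(2\chi))$ queries and ensures $\phi'(b)\ge-\eta q/4$.

The vector $y=\nabla f(x+bs)-g$ therefore satisfies
$$\eta q/4\le y^\top s\le\eta\sqrt q\,\|y\|_P,$$
so $y^\top Py\ge q/16$. On the other hand, every $P'\in\mathcal K$ satisfies
$$y^\top P'y\le2\|y\|_{H^{-1}}^2\le2\|s\|_H^2\le q/25.$$
This linear inequality in $P'$ gives a cut.

Cases I and III occur $O(d^4\log(2d\chi))$ times in total. Case II occurs at most $\lceil(\kappa/\eta)\ln(1/\varepsilon)\rceil$ times. ∎

**Remark 1.** If $f$ is convex, we may take $\eta=1/10$. In Case III, convexity of $\phi$ allows $b=1$ and gives $\|y\|_P\ge\sqrt q/2$. Co-coercivity then gives $y^\top P'y\le2y^\top s\le2\eta\sqrt q\,\|y\|_P<y^\top Py$. Thus the factor $\sqrt\chi$ is absent for convex objectives.

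## 3 Lower bound for deterministic methods

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let*
$$\chi\ge C,\qquad\kappa\ge C\log^6\chi,\qquad0<\varepsilon\le10^{-3},\qquad d\ge C\log^3(\kappa\chi/\varepsilon).$$
*For every deterministic method there is $f\in\mathcal F_d(\kappa,\chi)$, with $f_*=0$, such that none of the first*
$$c\,\kappa\sqrt\chi\,\log(1/\varepsilon)$$
*queries is an $\varepsilon$-solution. If $d\ge C\chi\log^4(\kappa\chi/\varepsilon)$, the matrix $H$ can be taken diagonal.*

We use an extension theorem with dimension-free constants. A *jet* at a point $x$ is a prescribed value $a_x$ and gradient $g_x$. Call the jets on a set $E$ *$K$-consistent* if, for all $x,x'\in E$,
$$\|g_x-g_{x'}\|\le K\|x-x'\|,\qquad|a_{x'}-a_x-g_x^\top(x'-x)|\le K\|x-x'\|^2.$$
With $L=5K$, these inequalities imply
$$a_{x'}\le a_x+\tfrac12(g_x+g_{x'})^\top(x'-x)+\tfrac L4\|x-x'\|^2-\tfrac1{4L}\|g_x-g_{x'}\|^2.$$

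**Extension theorem** (Azagra, Le Gruyer and Mudarra [1, Theorem 3.4]). *Suppose that the last inequality holds on $E$, and let*
$$P(x')=\inf_{x\in E}\Big\{a_x+g_x^\top(x'-x)+\tfrac L2\|x'-x\|^2\Big\}.$$
*Then $\operatorname{conv}(P+\frac L2\|\cdot\|^2)-\frac L2\|\cdot\|^2$ is $L$-smooth and has the prescribed jets. Here $\operatorname{conv}$ is the convex envelope.*

The extension is at least $\inf P$. Hence it is positive if $E$ is finite, $a_x>0$ and $\|g_x\|^2\le Ka_x$.

We also use the cap bound [2, Lemma 2.2]: a uniform unit vector in $\mathbb R^D$ has inner product at least $1/2$ with a fixed unit vector with probability at most $e^{-D/8}$.

*Proof of Theorem 2.* Set
$$M=c_1\sqrt\chi,\qquad\nu=C_1/\sqrt\kappa,\qquad\delta=c_2\nu.$$
The absolute constants $c_1,c_2,C_1$ are fixed at the end. The constants in Steps 1–5 do not depend on them. Define integers $n,N,m,T$ by
$$N=2^n\in\Big(\frac M{2\nu^2},\frac M{\nu^2}\Big],\qquad m=\lfloor\log_{900}(1/\varepsilon)\rfloor,\qquad T=\frac{mN}2.$$
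The hypotheses allow us to assume $M\ge16$ and $\nu n^3\le1$. We show that $T$ queries do not suffice.

**Step 1: a function whose value is slow to increase.**

For $\sigma>0$, let $h_\sigma(u)=|u|$ if $|u|\ge\sigma$, and $h_\sigma(u)=(u^2+\sigma^2)/(2\sigma)$ otherwise. Define
$$a\vee b=\tfrac12\big(a+b+h_\sigma(a-b)\big),\qquad a\wedge b=\tfrac12\big(a+b-h_\sigma(a-b)\big).$$
The two partial derivatives of each operation are nonnegative and sum to one. We call them weights. The second derivatives are at most $C/\sigma$ in absolute value.

We have $a\vee b\ge\max(a,b)$ and $a\wedge b\le\min(a,b)$. If $|a-b|\ge\sigma$, equality holds and the unselected argument has weight zero. If $a$ has positive weight in $a\wedge b$, then $b>a-\sigma$, and so $a\wedge b\ge a-\sigma$.

For $1\le j\le n$, put
$$\sigma_j=\frac{2^j}{100j^2},\qquad r_j=\frac{\sigma_j}j,\qquad L_j=2L_{j-1}-\sigma_j,\qquad E_j=2E_{j-1}+12\sigma_j,$$
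with $L_0=1$ and $E_0=0$. Then $0.98\cdot2^j\le L_j\le2^j$, $E_j\le0.2\cdot2^j$ and $r_j\ge1/400$. Fix a smooth function $\phi$ with $0\le\phi'\le1$ and $\phi\le10$, equal to $u$ on $[0,9]$ and constant on $[11,\infty)$.

We define classes $\mathcal G_j$ of functions of $(z_1,\dots,z_j)\in(\mathbb R^n)^j$. The class $\mathcal G_0$ consists of the constant $1$. A member of $\mathcal G_j$ is built from $G',G''\in\mathcal G_{j-1}$ and a *key* $q\in\mathbb R^n$ with $\|q\|\le4r_j$. With $\sigma=\sigma_j$, $L=L_{j-1}$ and $u=\|z_j-q\|/r_j$, it is
$$G=(G'\wedge\alpha)\vee\big((L+G'')\wedge\omega\big),\qquad\alpha=L-\sigma(1+\phi(u)),\quad\omega=2^{j+1}(2-u)-\sigma.$$

Suppose inductively that $0\le G',G''\le2^{j-1}$. The first bracket lies in $[0,L-\sigma]$, and it is at most $L-2\sigma$ when $u\ge1$. It follows that
$$G=G'\wedge\alpha\ \text{ if }u\ge2,\qquad G=L+G''\ \text{ if }u\le1,\qquad0\le G\le L+G''\le2^j.\tag{2}$$
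We claim four properties, where $\nabla_i$ denotes the gradient in $z_i$.

- **(a)** $\|\nabla G\|\le200j^3$, and $G$ is $C$-smooth.
- **(b)** $z_i^\top\nabla_iG\le0$ whenever $\|z_i\|\ge4r_i$.
- **(c)** If $\|z_i\|\le5r_i$ for all $i$ and $G(z)<L_j$, then $\sum_i\|\nabla_iG(z)\|/i\ge1$. By Cauchy–Schwarz, $\|\nabla G(z)\|\ge1/2$.
- **(d)** For every deterministic method there is $G\in\mathcal G_j$ such that its queries satisfy $G(z^k)\le k+E_j$ for all $k\ge1$.

The gradient of $G$ is a convex combination of the gradients of $G',G'',\alpha,\omega$. By (2), the last two matter only where $u\ge1$. There their gradients are nonnegative multiples of $q-z_j$ of norm at most $200j^3$, and their Hessians have norm at most $Cj^62^{-j}$. So level $j$ adds at most $Cj^82^{-j}$ to the smoothness constant. This is summable, and (a) and (b) follow.

Property (c) is vacuous for $j=0$. For the induction step, consider the weights in $\nabla G$.

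- If $G'$ has positive weight, then $G'<\alpha+\sigma\le L$.
- If $G''$ has positive weight, then $L+G''-\sigma\le G<2L-\sigma$, so $G''<L$.
- These two weights cannot both be positive. That would require $u>1$ and a second bracket of at least $L-\sigma$, which gives the first bracket weight zero.

Since $u\le9$, the parallel vectors $\nabla\alpha$ and $\nabla\omega$ have norm at least $j$. The four weights sum to one, so (c) follows.

For (d), the case $j=0$ is clear. For $j\ge1$, run the method on functions that ignore $z_j$, and obtain $G'$ by induction. Let $k_0$ be the least $k\ge1$ with $k+E_{j-1}\ge L-12\sigma$. Then $k_0\le2^{n-1}$. By comparing volumes, we can choose a key for which $u>2$ at the first $k_0$ queries.

For $k<k_0$ we have $G'(z^k)<\alpha-\sigma$, so $G=G'$ near $z^k$. Thus the method makes the same first $k_0$ queries on $G$. Their answers do not depend on $G''$, and $G\le G'$ at these points.

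The rest of the run is a deterministic method querying $G''$. Choose $G''$ by induction. For $k>k_0$, (2) gives
$$G(z^k)\le L+(k-k_0)+E_{j-1}\le k+E_j.$$

**Step 2: a function whose value decreases at a slow linear rate.**

Let $\Omega=\{z:\|z_i\|\le4r_i\text{ for all }i\}$ and $D=\operatorname{dist}(z,\Omega)$. Define $\zeta$ by
$$\zeta(0)=1,\qquad\zeta'(D)=-\frac{\max\{0,\min(D,1,N-D)\}}{N-1},$$
so that $\zeta=0$ on $[N,\infty)$. For $G\in\mathcal G_n$, put
$$\beta=D^2/N^2,\qquad a=0.95-\tfrac12\zeta(D)(1+G/N).$$
By (a), $\|\nabla a\|\le Cn^3/N$ and $a$ is $C/N$-smooth. By (b), $\nabla D^\top\nabla G\le0$ outside $\Omega$. Hence
$$\nabla a^\top\nabla\beta\ge0,\qquad4\|\nabla a\|^2\ge\zeta'(D)^2+\zeta(D)^2\|\nabla G\|^2/N^2.$$
We deduce that
$$a\ge0\quad\Longrightarrow\quad N^2\|\nabla a\|^2+\beta\ge c.\tag{3}$$
Indeed, if $D\ge N/2$ then $\beta\ge1/4$. If $1/400\le D\le N/2$ then $|\zeta'|\ge c/N$. If $D\le1/400$, then $a\ge0$ forces $G<L_n$, and (c) applies.

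Now take $m$ such functions, on separate variables $z^{(0)},\dots,z^{(m-1)}$. Let $a_i,\beta_i$ be the $i$-th pair, evaluated at $30^iz^{(i)}$. Fix a smooth function $\gamma$ with $-40\le\gamma'\le0$, equal to $1$ on $(-\infty,0.05]$ and to $0$ on $[0.1,\infty)$. Define
$$A=900^{-m}+\sum_{i<m}900^{-i}\big(\beta_i+\pi_i\,(a_i)_+^2\big),\qquad\pi_i=\prod_{j<i}\gamma(a_j).$$
Note that $A(0)\le1$. Write $\partial A/\partial a_i=900^{-i}w_i$. Since $40/899<0.05$,
$$\pi_i(a_i)_+\le w_i\le2\pi_i(a_i)_+.$$

The gradient of $A$ in $z^{(i)}$ is $30^{-i}(w_i\nabla a+\nabla\beta)$, and $\|\nabla\beta\|^2=4\beta/N^2$. Together with (3), this gives
$$c\sum_i900^{-i}(w_i^2+\beta_i)\le N^2\|\nabla A\|^2\le Cn^6A.\tag{4}$$
The sum on the left is at least $\frac12(A-900^{-m})$. To see this, let $i_0$ be the first index with $a_{i_0}>0.05$. Then $\pi_i=1$ for $i\le i_0$, and the terms $900^{-i}\pi_i(a_i)_+^2$ with $i>i_0$ total at most $900^{-i_0}a_{i_0}^2$. If there is no such index, all $\pi_i$ equal one.

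The second derivative of $A$ in $(a_i,a_j)$ is at most $C\,900^{-\max(i,j)}$ in absolute value. So the $(i,j)$ block of the Hessian has norm at most $C\,30^{-|i-j|}/N$ almost everywhere. Hence $A$ is $C/N$-smooth.

Divide the first $T$ queries of a deterministic method into $m$ epochs of length $N/2$. In epoch $i$, the earlier functions are already fixed, and we answer without the terms $\pi_j(a_j)_+^2$, $j>i$. By (d), we can choose the $i$-th function so that $G\le0.7N$, and hence $a_i\ge0.1$, throughout this epoch. The omitted terms and their gradients then vanish at these queries. So all the answers are those of $A$.

At each of these queries the index $i_0$ exists, which gives $A\ge2\cdot900^{-m}$. From now on, $z\in\mathbb R^{mn^2}$ denotes all the variables, and we replace $A(z)$ by $A(\nu Nz)$. By (4), for every deterministic method we have a $CM$-smooth function $A>0$ with $A(0)\le1$ and $\|\nabla A\|^2\le CA$, such that the queries $z_1,\dots,z_T$ satisfy
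$$A(z_k)>\varepsilon,\qquad\|\nabla A(z_k)\|^2\ge c\nu^2A(z_k).\tag{5}$$

**Step 3: choosing the preconditioner after the run.**

Let $b=\lceil17\ln T\rceil$ and $p=mn^2+b$. For $v=(z,t)\in\mathbb R^p$, with $t\in\mathbb R^b$, put
$$\bar A(v)=A(z)+\delta^2\|t\|^2.$$
We fix a linear map $V:\mathbb R^d\to\mathbb R^p$, specified below, and show the method the function $\bar A(Vx)$. This induces a deterministic method querying $A$, against which we choose $A$ by Step 2. Let $x_1,\dots,x_T$ be the queries.

We claim that there are a matrix $H_0$ with $I\preceq H_0\preceq9M^2I$ and linear coordinates $X=(v,y)$ on $\mathbb R^d$, with $v=Vx$, such that
$$\|X\|\le\|x\|_{H_0}\le2\|X\|,\qquad\|v_j-v_k\|\le\frac8M\|y_j-y_k\|\quad(j,k\le T).\tag{6}$$
Surplus coordinates are ignored: the function will not depend on them, and the preconditioner is the identity on them.

**Case I: general matrices.** Let $d=2p$, $x=(v,w)$ and $Vx=v$. For a uniformly random orthogonal matrix $O$, put $y=M(w-Ov)$ and $\|x\|_{H_0}^2=3\|X\|^2$. The bounds on $H_0$ are immediate.

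Let $(\Delta v,\Delta w)$ be the difference of two queries. If $\|\Delta w-O\Delta v\|<\|\Delta v\|/2$, then $O\Delta v$ makes an angle of at most $30^\circ$ with $\Delta w$. This has probability at most $e^{-p/8}<T^{-2}$. Hence some $O$ satisfies (6).

**Case II: diagonal matrices.** Let $d=p\ell$ with $\ell=\lceil M^2\ln(2pT)\rceil$. Split the coordinates into $p$ groups of size $\ell$. Let the $i$-th entry of $Vx$ be $\ell^{-1/2}$ times the sum over group $i$. Choose the diagonal entries of $H_0$ independently and uniformly from $\{1,M^2\}$.

Let $u$ be the restriction to one group of the difference of two queries. By Hoeffding's inequality, except with probability $e^{-2\ell/M^2}$,
$$\|u\|_1\le2\sum_{i:\,(H_0)_{ii}=M^2}|u_i|+\frac{2\sqrt\ell}M\|u\|\le\frac{4\sqrt\ell}M\|u\|_{H_0}.$$
Also, except with probability $e^{-\ell/8}$, at least a quarter of the entries in a given group equal $1$. By a union bound, some $H_0$ satisfies all these conditions. Then $\|\Delta v\|\le\frac4M\|\Delta x\|_{H_0}$ for every pair of queries, and $\frac14I\preceq VH_0^{-1}V^\top\preceq I$.

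Let $y$ be the orthogonal projection of $H_0^{1/2}x$ on $\ker(VH_0^{-1/2})$. Then
$$\|x\|_{H_0}^2=v^\top(VH_0^{-1}V^\top)^{-1}v+\|y\|^2,$$
and (6) follows because $M\ge16$.

We now work in the coordinates $X=(z,t,y)$. The answers given to the method are the jets $\big(\bar A(v_k),(\nabla\bar A(v_k),0)\big)$ at the points $X_k$. Although $\bar A$ is only $CM$-smooth, (6) makes these jets $C$-consistent. It remains to find a $C$-smooth extension that satisfies the PL inequality.

**Step 4: a PL function that nearly matches the answers.**

By the cap bound, there is $e\in\mathbb R^b$ with $\|e\|=4$ and $e^\top t_k\le2\|t_k\|$ for all $k$. Every nonnegative multiple of every $t_k$ is then at distance more than $3$ from $e$.

Fix two smooth monotone functions. The first, $\phi_1$, equals $1$ on $[0,10]$ and $0$ on $[30,\infty)$, with $|\phi_1'|\le1/8$. The second, $\phi_2$, equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For $s\in\mathbb R^b$, put
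$$\theta_0(s)=\|s-\phi_1(\|s\|)e\|^2,\qquad\theta(s)=\theta_0(s)+C_0\phi_2(\|s-e\|),\qquad\Gamma(s)=\theta_0(s)-\|s\|^2+C_0.$$
Here $C_0$ is an absolute constant so large that $\Gamma\ge1$ and $\Gamma-\frac12s^\top\nabla\Gamma\ge1$.

The map $s\mapsto s-\phi_1(\|s\|)e$ vanishes at $e$, and its Jacobian is within $1/2$ of the identity. Hence $\|\nabla\theta_0\|^2\ge\theta_0\ge\|s-e\|^2/4$. Wherever the second term of $\theta$ has a nonzero gradient, both terms have gradients in the direction $s-e$. Therefore
$$\|\nabla\theta\|^2\ge\theta_0\ge c\,\theta,\qquad\theta(e)=0.\tag{7}$$

We need one calculation. Let $\psi$ be constant for $\|s\|\ge30$, with its value and first two derivatives bounded by $C$. For $a>0$, the function $\Psi(a,s)=a\psi(s/\sqrt a)$ satisfies
$$|\partial_a\Psi|+\frac{\|\nabla_s\Psi\|}{\sqrt a}+a|\partial_a^2\Psi|+\sqrt a\,\|\partial_a\nabla_s\Psi\|+\|\nabla_s^2\Psi\|\le C.\tag{8}$$
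Consequently, if $a(\cdot)>0$ is $L$-smooth with $L\ge1$ and $\|\nabla a\|^2\le Ca$, then $\Psi(a(\cdot),\delta t)$ is $CL$-smooth.

The map $S\mapsto S\,\Gamma(s/\sqrt S)$ is a bijection of $(0,\infty)$ with derivative at least $1$. So we may define $\tilde S(z,t)$ by
$$\tilde S\,\Gamma\big(\delta t/\sqrt{\tilde S}\big)=A(z).\tag{9}$$
By homogeneity, $\tilde S=A\,\psi(\delta t/\sqrt A)$ for a function $\psi$ with $c\le\psi\le1$. By the implicit function theorem, $\psi$ is of the kind considered in (8). Thus $\tilde S$ is $CM$-smooth, and
$$cA\le\tilde S\le A,\qquad\|\nabla_z\tilde S\|\le C\sqrt A,\qquad\|\nabla_t\tilde S\|\le C\delta\sqrt A.$$

Next we replace the dependence of $\tilde S$ on $t$ by a dependence on $y$. Put $h_k=\delta\sqrt{A(z_k)}$. Choose a maximal set $\mathcal N$ of indices such that $\|y_j-y_k\|\ge\max(h_j,h_k)$ for distinct $j,k\in\mathcal N$. At the points $(z_j,y_j)$, $j\in\mathcal N$, prescribe the value $\tilde S(v_j)$ and the gradient $(\nabla_z\tilde S(v_j),0)$.

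These jets are $C$-consistent. By (6), the gradient differences are at most $CM\|\Delta v\|\le C\|\Delta y\|$, and the Taylor remainders are at most
$$CM\|\Delta v\|^2+Ch_j\|\Delta t\|\le C\|\Delta y\|^2.$$
The extension theorem gives a positive $C$-smooth function $S(z,y)$ with these jets. Positivity and smoothness imply $\|\nabla S\|^2\le CS$.

Since $\sqrt A$ is $C$-Lipschitz, $|h_j-h_k|\le C\delta\|y_j-y_k\|$. For small $c_2$, maximality therefore gives, for every $k$, an index $j\in\mathcal N$ with $h_j\le2h_k$ and $\|y_j-y_k\|\le2h_k$. Expanding $S$ and $\tilde S$ about the $j$-th query, we obtain
$$|S(z_k,y_k)-\tilde S(v_k)|\le Ch_k^2,\qquad\|\nabla S(z_k,y_k)-(\nabla_z\tilde S(v_k),0)\|\le Ch_k.\tag{10}$$

Define
$$f_1(z,t,y)=S(z,y)\,\theta\big(\delta t/\sqrt{S(z,y)}\big).$$
Applying (8) to $\theta-\|\cdot\|^2$ shows that $f_1$ is $C$-smooth. It is nonnegative, and it vanishes on the unbounded set $\{\delta t=\sqrt S\,e\}$. Since $S$ does not depend on $t$, (7) gives
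$$\|\nabla f_1\|^2\ge\|\nabla_tf_1\|^2\ge c\delta^2f_1.\tag{11}$$

By the choice of $e$, we have $f_1=\delta^2\|t\|^2+S\,\Gamma(\delta t/\sqrt S)$ near each $X_k$. Compare this with (9) and its derivative in $z$, using (8) and (10). The $t$-gradient of the second term is $O(h_k)$ by (8). We get
$$|f_1(X_k)-\bar A(v_k)|\le Ch_k^2,\qquad\|\nabla f_1(X_k)-(\nabla\bar A(v_k),0)\|\le Ch_k.\tag{12}$$

**Step 5: matching the answers exactly.**

Let $B_k$ be the open ball of radius $h_k$ about $X_k$. Prescribe the answers at the points $X_k$, and the jets of $f_1$ outside $\bigcup_kB_k$. Each of these two families is $C$-consistent. By (12), so is their union. Let $f$ be its $C$-smooth extension.

Outside the balls, $f$ is nonnegative and satisfies (11). Inside $B_k$, smoothness gives
$$|f-\bar A(v_k)|\le C\delta\bar A(v_k),\qquad\|\nabla f\|\ge\|\nabla\bar A(v_k)\|-Ch_k.$$
By (5), $\|\nabla\bar A(v_k)\|^2\ge c\nu^2A(z_k)+4\delta^4\|t_k\|^2$. Hence, for small $c_2$, we have on $B_k$
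$$\tfrac12\bar A(v_k)\le f\le2\bar A(v_k),\qquad\|\nabla f\|^2\ge\tfrac14\|\nabla\bar A(v_k)\|^2\ge c\delta^2f.$$
Thus $f\ge0$ and $\|\nabla f\|^2\ge c\delta^2f$ everywhere. Some zeros of $f_1$ lie outside the balls, so $f_*=0$.

Return to the coordinates $x$. By (6), Assumption 2 holds with $H=CH_0$, and $\|\nabla f\|_{H^{-1}}^2\ge c\delta^2f$. Choose $c_1$ so that $H\preceq\chi I$, and $C_1$ so that $c\delta^2\ge2/\kappa$. Then $f\in\mathcal F_d(\kappa,\chi)$.

The method is deterministic and receives the same answers from $f$, so it makes the same queries. By (5), $f(x_k)>\varepsilon\ge\varepsilon f(0)$ for all $k\le T$. Finally, $T\ge c\kappa\sqrt\chi\log(1/\varepsilon)$, $p\le C\log^3(\kappa\chi/\varepsilon)$ and $\ell\le C\chi\log(\kappa\chi/\varepsilon)$. ∎

Under the hypotheses of Theorem 2, and when $\kappa\sqrt\chi\ge d^4\log^2(2d\chi)$, Theorems 1 and 2 show that the deterministic complexity is $\Theta(\kappa\sqrt\chi\log(1/\varepsilon))$.

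**Remark 2.** Theorem 2 covers full-batch AdaGrad and Adam with any deterministic rule for their parameters. In the diagonal case, take $\chi=d/\mathrm{polylog}(d)$ and let $\kappa$ be a large power of $d$. It follows that, for any fixed $a>0$, no deterministic method guarantees $d^{1/2-a}\kappa\log(1/\varepsilon)+\mathrm{poly}(d,\chi)$ queries. Thus, without convexity, a deterministic method cannot match the best per-coordinate step sizes even after a polynomial warm-up.

**Remark 3.** Higher derivatives do not help on this class. Run the construction while telling the method that the function is affine near each query. Then replace $f$ by its tangent function near each $X_k$, using a cutoff on a sufficiently small ball. Since $\nabla f(X_k)\ne0$, the smoothness and PL constants change by absolute factors only.

## 4 Linear convergence with randomization

The function in Theorem 2 depends on the queries of the method. We now show that this dependence is essential.

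**Theorem 3.** *There is a randomized method that finds an $\varepsilon$-solution of every $f\in\mathcal F_d(\kappa,\chi)$, for $\varepsilon\le1/2$, with an expected number of queries at most*
$$C\kappa\log(1/\varepsilon)+\mathrm{poly}(d,\log\chi,\log\kappa).$$

The method learns the second moments of a random preconditioner. When the resulting Gaussian steps fail, it finds either a much larger gradient or a lower bound on $H$ that yields a cut. The lower bounds come from Gaussian integration by parts, as in zeroth-order optimization [3, 16]. The growth argument in Step 4 resembles interior gradient estimates for harmonic functions [8].

*Proof.* We do not retain the notation of Section 3. Put
$$\theta=\tfrac1{500},\qquad h=\tfrac\theta4,\qquad\Lambda=2d\chi^2,\qquad J=\lceil4d^8\ln(4d^2\chi^2)\rceil+1.$$
Let $K$ be the least power of two above $C_2(J+\ln\kappa)$, for a large absolute constant $C_2$. Put $\lambda=K^{18}$ and $n=K^{50}$.

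**Step 1: the search space.**

For a symmetric $d^2\times d^2$ matrix $\Phi$ and the current gradient $g=\nabla f(x)$, define
$$S_\Phi=(I\otimes g)^\top\Phi\,(I\otimes g),\qquad q_\Phi^2=g^\top S_\Phi g.$$
Both are linear in $\Phi$. We run the ellipsoid method with target set
$$\mathcal K=\Big\{\operatorname{vec}(H^{-1})\operatorname{vec}(H^{-1})^\top+E:\ 0\preceq E\preceq\tfrac1{d\chi^2}I\Big\}.$$
This set lies in the Frobenius ball of radius $2d$ and contains a ball of radius $1/(2d\chi^2)$. So there can be no sequence of $J$ cuts that all retain it. We restart the ellipsoid after every $J$ cuts.

For $\Phi'\in\mathcal K$ we have $0\preceq S_{\Phi'}-H^{-1}gg^\top H^{-1}\preceq\frac{\|g\|^2}{d\chi^2}I$. Hence
$$q_{\Phi'}\ge\|g\|_{H^{-1}}^2\ge\max\{\tau(x),\|g\|^2/\chi\},\qquad\operatorname{tr}(HS_{\Phi'})\le2q_{\Phi'}.$$
We may therefore cut, without queries and retaining $\mathcal K$, until the center $\Phi$ satisfies $0\prec\Phi\preceq2dI$ and $q:=q_\Phi\ge\max\{\tau(x),\|g\|^2/\chi\}$. Put $Q=S_\Phi/q$. Then $0\prec Q\preceq2d\chi I$ and $\|g\|_Q^2=q$.

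A *certificate* is a symmetric matrix $A$ with $\operatorname{tr}(AQ)>2$. It is *valid* if $A\preceq H$. Given a certificate, we cut with the linear inequality
$$\operatorname{tr}(AS_{\Phi'})\le q+q_{\Phi'}^2/q,$$
which $\Phi$ violates. If $A$ is valid, this cut retains $\mathcal K$. Hence, if $N_{\rm inv}$ invalid certificates have been used, the total number of cuts is at most $J(1+N_{\rm inv})$.

**Step 2: the method.**

An *episode* keeps $x$ and $Q$ fixed. It ends with a new $x$ or with a certificate, after which we return to Step 1. It maintains a point $z$, initially $x$. Let $\gamma=\|\nabla f(z)\|_Q$.

If $\gamma^2>4(f(z)-f_*)$, the episode ends with the certificate $\nabla f(z)\nabla f(z)^\top/(2(f(z)-f_*))$, which is valid by (1). Otherwise, define
$$F(y)=\frac{f(z+h\gamma Q^{1/2}y)-f(z)}{h\gamma^2},\qquad\hat H=hQ^{1/2}HQ^{1/2}\preceq\Lambda I.$$
Then $F(0)=0$, the vector $e=\nabla F(0)$ has norm one, and $F$ satisfies the inequality of Assumption 2 with $\hat H$. A symmetric matrix $\hat A$ with $\operatorname{tr}\hat A>2h$ gives the certificate $h^{-1}Q^{-1/2}\hat AQ^{-1/2}$. This certificate is valid if $\hat A\preceq\hat H$.

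Let $X(y)$ be $F(y)/\|y\|$ clipped to $[-\lambda,\lambda]$, and let $\tilde F(y)=\|y\|X(y)$. Put $\sigma_0=\theta/(2d\Lambda)$ and $\ell=\ln(K/\sigma_0)\le K$. A *probe* is a point $\rho\xi$, where $\xi\sim N(0,I)$ and $\rho$ is independent with density $1/(\ell\rho)$ on $[\sigma_0,K]$. Let $\Sigma=\{1,2,4,\dots,K/2\}$.

Each round of the episode takes one of three actions, chosen uniformly. The rewards are used only in the analysis, and are zero unless stated.

- **Descend.** Draw $\sigma\in\Sigma$ with probability proportional to $1/\sigma$, and $b\in\{0,\pm2\}$ uniformly. Let $y=\sigma(be+\xi)$. If $F(y)\le-\theta$, move $x$ to the corresponding point and end the episode. The reward is $-F(y)$.
- **Climb.** Draw a probe $y$, and let $u=|X(y)|$. If $u\ge K(1+\|y\|)$, find $y'$ with $\|\nabla F(y')\|\ge u/2$ and $F(y')\le u\|y\|$, and move $z$ to the corresponding point. The reward is $u^2$.
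- **Test.** With probability $1/n$, draw $n$ probes and form the empirical mean $\bar A$ of each matrix in (13) below. If some $\hat A=\bar A-2K^{-2}I$ has trace above $2h$, end the episode with its certificate. The reward is $n$.

To find $y'$, bisect the function $t\mapsto\operatorname{sign}(F(y))F(ty)-u\|y\|t$ on $[0,1]$. Keep it nonpositive at the left endpoint and nonnegative at the right one, until the interval has length at most $1/\Lambda$. This takes at most $K$ queries. Both endpoints then have gradient norm at least $u-\|y\|\ge u/2$. Take the left one if $F(y)>0$, and the right one otherwise.

To define the tests, let $\varphi$ be the standard Gaussian density, $\xi_1=e^\top\xi$ and $p_b(\xi)=\exp(b\xi_1-b^2/2)$. For a weight $p$, let $W_p=\nabla^2(p\varphi)/\varphi$. A pair $(k,p)$ defines the matrix
$$A=\int k(\rho)\rho^{-2}\,\mathbb E\big[\tilde F(\rho\xi)W_p(\xi)\big]\,d\rho=\mathbb E\big[X(\rho\xi)\,Y\big],\qquad Y=\ell\,k(\rho)\|\xi\|W_p(\xi).\tag{13}$$

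Put $U(s,\rho)=\mathbb E\tilde F(se+\rho\xi)$ and $v(\rho)=\rho^{-1}\mathbb E[\tilde F(\rho\xi)\xi_1]$. Differentiating the Gaussian density gives
$$\partial_\rho U(s,\rho)=\rho^{-1}\mathbb E[\tilde F(\rho\xi)\operatorname{tr}W_{p_{s/\rho}}],\qquad v'(\rho)=\rho^{-2}\mathbb E[\tilde F(\rho\xi)\operatorname{tr}W_{\xi_1}].$$
The tests and their traces are as follows, where $\sigma$ ranges over $\Sigma$.

| $k(\rho)$ | Support of $k$ | $p$ | $\operatorname{tr}A$ |
|---|---|---|---|
| $-1$ | $[\sigma_0,1]$ | $\xi_1$ | $v(\sigma_0)-v(1)$ |
| $\rho/\sigma^2$ | $[\sigma_0,\sigma]$ | $1$ | $\big(U(0,\sigma)-U(0,\sigma_0)\big)/\sigma^2$ |
| $-\rho/(4\sigma^2)$ | $[\sigma,2\sigma]$ | $p_{\pm2\sigma/\rho}$ | $\big(U(\pm2\sigma,\sigma)-U(\pm2\sigma,2\sigma)\big)/(4\sigma^2)$ |

There are at most $K$ tests. Each satisfies $|k|\le1$, $\int|k|\,\mathbb E|p|\,d\rho\le1$ and $\mathbb E\|W_p\|_F^8\le Cd^8$. In particular, $\mathbb E\|Y\|_F^2\le CK^6$.

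**Step 3: the tests give valid certificates.**

Let $\mu$ be the expected reward of Climb at the current $z$. We claim that every test satisfies
$$A\preceq\hat H+K^{-2}I\qquad\text{if }\mu\le K.\tag{14}$$
For a probe $y$, we have $\mathbb EX^2\le\mu+K^2\mathbb E(1+\|y\|)^2\le CK^5$. Hence $\|A\|\le K^6$. Moreover, the probability that $\tilde F\ne F$ at a probe is at most $\mathbb EX^2/\lambda^2\le CK^{-31}$.

It therefore suffices to check (14) on unit vectors $w$ with $w^\top\hat Hw\le K^6$. Write $\xi=\xi'+tw$ with $\xi'\perp w$. Call $(\rho,\xi')$ *good* if the conditional probability that $\tilde F(\rho\xi)\ne F(\rho\xi)$ is at most $1/10$. On each line, two integrations by parts give
$$\rho^{-2}\mathbb E_t\big[F(\rho\xi)\,w^\top W_pw\big]=\mathbb E_t\big[p(\xi)\,\partial_w^2F(\rho\xi)\big],$$
and $|\partial_w^2F|\le w^\top\hat Hw$. So if $\tilde F$ is replaced by $F\mathbf 1_{\rm good}$ in (13), the quadratic form at $w$ is at most $w^\top\hat Hw$.

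By Markov's inequality, this replacement changes the integrand with probability at most $CK^{-31}$. A good line has unclipped points with $t\in[-2,-1]$ and with $t\in[1,2]$, since each interval has probability above $1/10$. The second derivative of $F(\rho\xi)$ in $t$ is at most $\rho^2K^6\le\lambda\rho$ in absolute value. Hence $|F(\rho\xi)|\le C\lambda\rho(1+\|\xi\|)^2$ on good lines, and $\tilde F$ satisfies this bound everywhere.

By Hölder's inequality, the error caused by the replacement is at most
$$C\lambda\ell\,d^2\,(K^{-31})^{3/4}\le CK^{-9/4}\le K^{-2}.$$
This proves (14).

Also, $\mathbb E\|\bar A-A\|_F^2\le C\lambda^2K^6/n=CK^{-8}$. With probability at least $1-K^{-2}$, all estimates are therefore within $K^{-2}$ of their means. If $\mu\le K$, then on this event all tests satisfy
$$\hat A\preceq\hat H,\qquad\operatorname{tr}\hat A\ge\operatorname{tr}A-3/K.\tag{15}$$

**Step 4: if all traces are small, a Gaussian step descends.**

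Suppose that $\operatorname{tr}A\le\theta$ for every test. With $F_-=\max(-F,0)$, we claim that
$$\mathbb EF_-(\sigma(be+\xi))>2\theta\sigma\qquad\text{for some }\sigma\in\Sigma,\ b\in\{0,\pm2\}.\tag{16}$$
Assume the contrary. Since $|\tilde F(y)-e^\top y|\le\Lambda\|y\|^2/2$, we have $|U(0,\sigma_0)|\le\theta$ and $v(\sigma_0)\ge1-\theta$. The first test then gives $v(1)\ge1-2\theta$.

Let $V(s,\sigma)=\mathbb E|\tilde F(se+\sigma\xi)|$. Since $|\tilde F|\le\tilde F+2F_-$, the other tests give
$$V(0,\sigma)\le6\theta\sigma^2,\qquad V(2\sigma,\sigma)\le V(2\sigma,2\sigma)+8\theta\sigma^2.$$
As $p_1^2\le3p_2$, Cauchy–Schwarz gives $V(\sigma,\sigma)^2\le3V(0,\sigma)V(2\sigma,\sigma)$. It follows that
$$m(\sigma)=\max\{1,\ V(\sigma,\sigma)/(100\theta\sigma^2)\}$$
satisfies $m(\sigma)^2\le m(2\sigma)$ for $\sigma\in\Sigma$.

Clipping ensures $m(K)\le C\lambda$. Hence $m(1)\le(C\lambda)^{1/K}\le2$, that is, $V(1,1)\le200\theta$. In the same way, $V(-1,1)\le200\theta$. Since $|\xi_1|\le p_1+p_{-1}$, we obtain $v(1)\le400\theta<1-2\theta$. This contradiction proves (16).

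**Step 5: counting the queries.**

Let $R$ be the reward of a round, minus $2nJ$ if the round produces an invalid certificate. The expected number of queries in a round is at most $1+\mu$. We show that, conditionally on the past,
$$\mathbb ER\ge c(1+\mu).\tag{17}$$

**Case I:** $\mu>K$. Climb contributes $\mu/3$, and the expected penalty is at most $2J/3\le\mu/6$.

**Case II:** $\mu\le K$. Climb again contributes $\mu/3$, and by (15) the expected penalty is at most $1/K$. If some test has trace above $\theta$, then Test contributes at least $1/6$, again by (15). Otherwise, the pair in (16) is drawn with probability at least $1/(18\sigma)$ and has expected reward at least $\theta\sigma$. Descend then contributes at least $\theta/18$. This proves (17).

It remains to bound the sum of $R$ along every trajectory. Consider an episode whose climbs have rewards $u_1^2,\dots,u_j^2$ and lead to points $z_1,\dots,z_j$, with $z_0=x$. Put $\gamma_i=\|\nabla f(z_i)\|_Q$. Then
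$$\gamma_i\ge u_i\gamma_{i-1}/2\ge2\gamma_{i-1},\qquad f(z_i)-f(z_{i-1})\le h\gamma_{i-1}^2u_i^2/K\le4h\gamma_i^2/K.$$
Summing gives
$$f(z_j)\le f(x)+8h\gamma_j^2/K,\qquad\sum_iu_i^2\le8\gamma_j^2/\gamma_0^2.\tag{18}$$

A round is played at $z_j$ only if $\gamma_j^2\le4(f(z_j)-f_*)$. By (18) and $\gamma_0^2\ge\tau(x)$, this implies $\gamma_j^2\le4\kappa\gamma_0^2$. So an episode has at most $K$ climbs. If it is unfinished or ends with a certificate, its total reward is at most $K\lambda^2+n\le2n$.

Suppose instead that it ends by moving to $x^+$, with final reward $r\ge\theta$. By (18), $f(x)-f(x^+)\ge h\gamma_j^2r/2$. The total reward of the episode is at most
$$Cr\,\frac{\gamma_j^2}{\gamma_0^2}\le C\kappa\,\frac{f(x)-f(x^+)}{f(x)-f_*}.$$
Until an $\varepsilon$-solution is reached, the fractions on the right sum to at most $1+\ln(1/\varepsilon)$. By the count of cuts in Step 1, every partial sum of $R$ is therefore at most
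$$C\kappa\log(1/\varepsilon)+2n\big(J(1+N_{\rm inv})+1\big)-2nJN_{\rm inv}\le C\kappa\log(1/\varepsilon)+4nJ.$$

Take expectations over finitely many rounds, apply (17), and pass to the limit by monotone convergence. The expected numbers of rounds and of queries are at most $C\kappa\log(1/\varepsilon)+CK^{51}$. ∎

**Remark 4.** Fix $\varepsilon=10^{-3}$, and take $\kappa$ and $d$ as small as Theorem 2 permits. Both are then polylogarithmic in $\chi$. On this class, every deterministic method needs $\Omega(\sqrt\chi)$ queries, while a randomized method needs only $\mathrm{polylog}(\chi)$.

## 5 Summary

We determined how much adaptation to an unknown preconditioner can improve the linear rate under the PL inequality. Relative to gradient descent with that preconditioner, the guarantee for plain gradient descent loses a factor $\chi$. After a warm-up polynomial in the dimension and in the logarithms of the parameters, the best deterministic method loses exactly a factor of order $\sqrt\chi$. Either convexity or randomization reduces the loss to a constant. It remains open whether these rates can be attained at the per-iteration cost of AdaGrad or Adam, and what the deterministic complexity is when $\kappa$ is bounded.
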